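# Exponentially fast asymptotic optimality for restless bandits with non-identical arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Yan proved that a non-degenerate finite horizon restless bandit with $N$ identical arms admits a policy with an exponentially small optimality gap. They asked whether a result of this type exists when each arm has its own model. We answer this question for every fixed horizon. We first extend their rates to arbitrary arms, with constants independent of the number of states, and show that for noisy arms non-degeneracy is also necessary for exponential convergence to the LP bound. Our main result removes non-degeneracy by comparing with the true optimum. We construct a policy whose optimality gap is at most $e^{-N}$ on every instance. When the activation rewards are perturbed by independent Gaussian variables of any fixed variance, then with high probability this policy runs in polynomial time and takes only exactly optimal decisions. The proof shows that an optimal decision follows the signs of LP indices, computed with adjusted multipliers, on all but $O(\log N)$ arms.

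## 1. Introduction

A restless bandit (RB) consists of $N$ Markov decision processes, called arms, each with an active and a passive action. At each of $T$ epochs a prescribed number of arms must be activated, and the goal is to maximize the expected total reward. When the arms are identical, the system is described by the number of arms in each state. When they all differ there is no such reduction, and dynamic programming takes time exponential in $N$ even for a short horizon. This paper studies the second case, with $T$ fixed and $N$ large.

### Literature review

All rates in this review are per arm. For identical arms, Zhang and Frazier [15] obtained a gap $O(1/N)$ under a non-degeneracy condition on the linear programming (LP) relaxation. Gast, Gaujal and Yan [7] proved that their water-filling policy is within $O(1/\sqrt N)$ of the LP bound in general, and within $C_1e^{-C_2N}$ of it under non-degeneracy. Their proof works with the empirical distribution of exchangeable arms. In their Section 3.3 they leave open whether an exponential result can be formulated in the model of Brown and Smith [2], where each arm has its own state space.

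For degenerate problems with identical arms and a unique LP solution, Yan, Wang and Ying [13] reached $\tilde O(1/N)$ with respect to the true optimum. For a fixed number of arm types, Brown and Zhang [3] obtained fast rates under non-degeneracy. In the same setting, Fu, Moran and Niño-Mora [6] proved exponential convergence in probability, which concerns deviations of fixed size and not the expected gap.

For fully non-identical arms the general rate is $O(1/\sqrt N)$; see [2, 3], and [16] for the average reward. Zhang [14] gives bounds that improve with the degree of non-degeneracy. We know that work through its description in [9], and our Theorem 2 may overlap with it. Section 3.2 shows that, for arms with continuously distributed parameters, no analysis based on the LP bound can go below order $1/N$ in general. We know of no published guarantee below that order for such arms.

Several of our tools are borrowed.

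- The coupling with independent arms in Section 3 follows [2].
- Confining the search to a small core of undecided variables comes from random knapsack problems [5, 8]. See [4] for a probabilistic analysis of two-stage programs.
- The perturbation model is that of smoothed analysis [12]. The notion of smoothed polynomial time, and the idea of increasing the precision until the best solution is isolated, are those of Beier and Vöcking [1].
- Values are estimated by the sparse sampling of Kearns, Mansour and Ng [10].
- The stability argument in Section 4 adapts the uniqueness argument of Lasry and Lions [11].

### Summary of contributions

i) We extend both rates of [7] to arbitrary arms, with explicit constants that do not depend on the state spaces (Theorem 2). For noisy arms, we give a necessary and sufficient condition for exponential convergence to the LP bound (Theorem 3).

ii) We describe the *exactly optimal* policy of a randomly perturbed RB. With high probability, it is an LP-index rule up to $O(\log N)$ arms (Theorem 5 and Lemma 6).

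iii) Our main result, Theorem 10, gives a policy with optimality gap at most $e^{-N}$ and smoothed polynomial running time. It assumes neither non-degeneracy nor uniqueness of the LP solution, and nothing about the transition matrices. Truncating it gives a gap $N^{-k}$, for any $k$ and for most perturbations, in worst-case polynomial time (Corollary 11).

### Outline

Section 2 describes the model. Section 3 studies convergence to the LP bound. Section 4 establishes the structure of the optimal policy. Section 5 proves the main theorem, and Section 6 discusses its limits.

## 2. Model description

### 2.1 Finite horizon RB with non-identical arms

There are $N\ge2$ arms and epochs $t=0,\dots,T-1$. Each arm has its own state space, of size at most $d$, and its own transition matrices, which may depend on time. The initial state $\mathbf s(0)$ is given. In state $s$ and under action $a\in\{0,1\}$, arm $n$ earns
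$$R_{n,t}(s,a)=r_{n,t}(s,a)+a\,\xi_{n,t},\qquad r_{n,t}(s,a)\in[0,1].$$
The real numbers $\xi_{n,t}$ are called *bonuses*. They are zero in the usual model and will carry the perturbation. All parameters, including the bonuses, are known to the decision maker.

An action vector is *feasible* at time $t$ if it activates exactly $B_t$ arms. Here $B_t$ is an integer in $[\alpha N,(1-\alpha)N]$, for a fixed $\alpha>0$. The RB is *$b$-balanced* if, for each $t$, fewer than $\alpha N$ arms have $|\xi_{n,t}|>b$. An RB without bonuses is $0$-balanced.

We realize the transitions as
$$S_{n,t+1}=\Psi_{n,t}(S_{n,t},A_{n,t},\omega_{n,t}),$$
where the $\omega_{n,t}$ are independent and uniform on $[0,1]$, and $\Psi_{n,t}$ is an inverse distribution function. Let $\mathcal F_t$ be generated by the noise before time $t$. A *control* is a feasible action process adapted to $(\mathcal F_t)$, possibly with independent randomization. Given $\mathcal F_t$, the law of the next state depends only on the current state and action. Hence no control does better than an optimal Markov policy.

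We fix a deterministic optimal Markov policy $\pi^*$, with lexicographic tie-breaking. Its value functions are $V_t(\mathbf s)$ and $Q_t(\mathbf s,\mathbf a)$, and $V_{\rm opt}=V_0(\mathbf s(0))$.

We will often use the following *replay* observation. Two trajectories of an arm with the same actions collect the same bonuses, so their total rewards differ by at most $T$.

### 2.2 LP relaxation and LP indices

The LP relaxation chooses an occupation measure $y_{n,t}(s,a)$ for each arm. It maximizes the expected reward subject to $\sum_{n,s}y_{n,t}(s,1)=B_t$ for all $t$. Its value is $V_{\rm rel}\ge V_{\rm opt}$.

For $\mu\in\mathbb R^T$, let $q_{n,t}(s,a;\mu)$ be the maximum of $\mathbb E\sum_{u\ge t}(R_{n,u}-\mu_uA_{n,u})$ for arm $n$ alone, started at time $t$ in state $s$ with action $a$. The *LP index* is
$$I_{n,t}(s;\mu)=q_{n,t}(s,1;\mu)-q_{n,t}(s,0;\mu).$$
By LP duality we can fix multipliers $\gamma$ such that
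$$V_{\rm rel}=\sum_t\gamma_tB_t+\sum_n\max_aq_{n,0}(s_n(0),a;\gamma).$$
The *loss* of an action is $c_{n,t}(s,a)=\max_{a'}q_{n,t}(s,a';\gamma)-q_{n,t}(s,a;\gamma)$. We write $c(y)=\sum_{n,t,s,a}c_{n,t}(s,a)y_{n,t}(s,a)$.

**Lemma 1.**

1. *The function $q_{n,t}(s,a;\cdot)$ is convex, with slopes in $[-1,0]$ in each coordinate. Hence $I_{n,t}(s;\cdot)$ is $1$-Lipschitz for the $\ell_1$ norm. Moreover, $q_{n,t}(s,a;\mu)-a(\xi_{n,t}-\mu_t)$ depends on $(\xi,\mu)$ only through $(\xi_{n,v}-\mu_v)_{v>t}$.*
2. *$|I_{n,t}(s;\mu)-\xi_{n,t}+\mu_t|\le T$.*
3. *A feasible LP solution $y$ has value $V_{\rm rel}-c(y)$. In particular, $V_{\rm rel}-V_\pi$ is the expected total loss of a policy $\pi$.*
4. *If the RB is $b$-balanced, then $|\gamma_t|\le b+T$.*

*Proof.* Item 1 holds because $q$ is a maximum, over one-arm policies, of affine functions whose slopes are minus activation probabilities. Item 2 follows by replay. Item 3 follows by summing the one-arm Bellman equations against $y$.

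For item 4, suppose $\gamma_t>b+T$. Every arm with $\xi_{n,t}\le b$ then has a negative index in every state. An optimal $y$ has $c(y)=0$, so it activates fewer than $\alpha N\le B_t$ arms at time $t$, a contradiction. The lower bound is symmetric. ∎

### 2.3 Notation convention

From now on values are *totals*; rates per arm are obtained by dividing by $N$. We write $|\cdot|_1$ for the $\ell_1$ norm, $e_v$ for the unit vectors of $\mathbb R^T$, and $\|X\|=(\mathbb EX^2)^{1/2}$. Running times count arithmetic operations, comparisons and uniform samples at unit cost.

## 3. Convergence to the LP bound

Section 3.1 defines a policy and bounds its distance to $V_{\rm rel}$. Section 3.2 determines when that distance can be exponentially small. Proofs are in Section 3.3.

### 3.1 The repair policy

Let $y$ be a feasible LP solution. Its *margin* is
$$f^a_t(x)=\frac1N\sum_{n,s}y_{n,t}(s,a)\,\mathbf 1\{c_{n,t}(s,1-a)\le x\}.$$
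This is the fraction of arms that take action $a$ and could take the other action at a loss of at most $x$.

**Algorithm 1 (repair policy).** An arm is *intact* until it is first switched. At each epoch:

1. Each intact arm independently proposes an action drawn from the Markov policy defined by $y$. Each other arm proposes an action of zero loss.
2. If action $a$ is proposed $k$ times too many, switch the $k$ arms proposing $a$ for which the loss of $1-a$ is smallest.

**Theorem 2.** *Let $\xi=0$. For every feasible $y$,*
$$V_{\rm rel}-V_{\rm repair}\le 2c(y)+4^T\sqrt N\sum_{t=1}^{T-1}\sum_{a}\int_0^{2T}\exp\Big(-\frac{2Nf^a_t(x)^2}{4^T}\Big)dx .$$

For an optimal $y$, the right side is $O(\sqrt N)$. If moreover $f^a_t(0)\ge\eta$ for all $a$ and $t\ge1$, it is at most $4^{T+1}T^2\sqrt N\,e^{-2\eta^2N/4^T}$.

For identical arms, non-degeneracy in [7] means that at each epoch an optimal LP solution uses both actions in some state. Both losses vanish in that state, so $f_t^a(0)$ is bounded below. Theorem 2 therefore contains both rates of [7] for integer budgets.

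### 3.2 A necessary and sufficient condition for the exponential rate

Consider a sequence of RBs indexed by $N$, with $T$ and $\alpha$ fixed.

- It is *non-degenerate* if there is $\eta>0$ such that, for all large $N$, some feasible $y$ has $c(y)\le e^{-\eta N}$ and $f^a_t(e^{-\eta N})\ge\eta$ for all $a$ and $t\ge1$.
- It is *noisy* if there is $\beta>0$ such that, for each $t\ge1$, at least $\beta N$ arms have the following property. From every state and action at time $t-1$, each of the events $I_{n,t}(S_{n,t};\gamma)>\beta$ and $I_{n,t}(S_{n,t};\gamma)<-\beta$ has probability at least $\beta$.

**Theorem 3.**

1. *If $\xi=0$ and the sequence is non-degenerate, then $V_{\rm rel}-V_{\rm repair}$ is exponentially small.*
2. *If the sequence is noisy and $V_{\rm rel}-V_{\rm opt}$ is exponentially small, then it is non-degenerate.*
3. *Suppose that the sequence is noisy and that, for some $t\ge1$, only $O(\sqrt N)$ arms have a state $s$ with $|I_{n,t}(s;\gamma)|\le N^{-1/2}$. Then $\liminf_N(V_{\rm rel}-V_{\rm opt})>0$.*

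**Example.** Take $T=2$, states $\{0,1\}$, $r(s,a)=sa$ and $B_t=N/4$, and let each transition be a fair coin toss. Without bonuses this RB is non-degenerate.

Now add i.i.d. Gaussian bonuses of any fixed variance. Then $I_{n,1}(s;\gamma)=s+\xi_{n,1}-\gamma_1$. By Lemma 1, Chernoff's bound and a union bound over intervals, the following hold with probability tending to one:

- $\gamma_1$ is bounded;
- $\Omega(N)$ arms have $\xi_{n,1}-\gamma_1\in(-2/3,-1/3)$;
- $O(\sqrt N)$ arms have an index at time $1$ within $N^{-1/2}$ of zero.

By item 3, every policy then stays $\Omega(1/N)$ per arm below the LP bound. An exponential result for generic non-identical arms must therefore compare with $V_{\rm opt}$ itself.

### 3.3 Proof of results in Section 3

#### 3.3.1 Proof of Theorem 2

Give each arm a *nominal copy* that follows $y$ throughout, with the same noise and the same action draws. The copies are independent, and an intact arm coincides with its copy. Let $X_t$ be the number of active copies minus $B_t$, and put $Z_t=\sum_{u\le t}2^{t-u}|X_u|$. Let $Y^a_t(x)$ count the copies that take action $a$ and for which $1-a$ has loss at most $x$. Thus $\mathbb EY^a_t(x)=Nf^a_t(x)$.

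**Lemma 4.** *In a $b$-balanced RB, the arms switched at time $t$ incur at that time a total loss of at most*
$$\sum_a\int_0^{2(b+T)}\big(Z_t-Y^a_t(x)\big)^+dx .$$

*Proof.* Let $D_t$ be the number of arms switched before time $t$, and $k_t$ the number switched at $t$. Then $k_t\le|X_t|+D_t$ and $D_{t+1}\le D_t+k_t$. By induction, $D_t+k_t\le Z_t$.

Let $a$ be the action in excess. At least $Y^a_t(x)-D_t$ arms propose $a$ and can be switched at a loss of at most $x$. Hence at most $(Z_t-Y_t^a(x))^+$ switches have a loss above $x$.

At least $\alpha N+k_t$ arms propose $a$, so at least $k_t$ of them have $|\xi_{n,t}|\le b$. By Lemma 1, no switch has a loss above $2(b+T)$. Integrating over $x$ gives the claim. ∎

The actions that are not switched have expected total loss at most $c(y)$.

The switches at time $0$ also cost at most $c(y)$. Indeed, the activation probabilities of $y$ at time $0$ form a convex combination of feasible action vectors. One of these vectors has loss at most $c(y)$, and it assigns $1-a$ to at least $k_0$ of the arms proposing $a$.

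For $t\ge1$, expanding the absolute values shows that $Z_t-Y_t^a(x)+Nf_t^a(x)$ is the maximum of at most $2^T$ sums. Each sum has $N$ independent centered terms, and each term has range at most $2^T$. Hoeffding's inequality gives
$$\mathbb E\big(Z_t-Y^a_t(x)\big)^+\le2^T\int_0^\infty e^{-2(Nf^a_t(x)+z)^2/(4^TN)}dz\le4^T\sqrt N\,e^{-2Nf_t^a(x)^2/4^T}.$$
Lemma 4 with $b=0$ concludes the proof. ∎

#### 3.3.2 Proof of Theorem 3

Item 1 follows from Theorem 2 by splitting each integral at $e^{-\eta N}$.

For the other items, let $y$ be the occupation measure of $\pi^*$, so that $c(y)=V_{\rm rel}-V_{\rm opt}$. Put
$$\psi(z)=\mathbb E\Big(\beta\sum_{i\le\lceil\beta N\rceil}\epsilon_i-z\Big)^+,$$
where the $\epsilon_i$ are independent fair signs. This function is convex and nonincreasing. We claim that
$$c(y)\ge x\,\psi\big(Nf^a_t(x)\big)\qquad\text{for }0<x\le\beta,\ t\ge1.\tag{1}$$

By symmetry take $a=1$. Let $W$ count the arms with index above $x$ at time $t$. At least $(W-B_t)^+$ of them are passive, so $c(y)\ge x\,\mathbb E(W-B_t)^+$.

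Given $\mathcal F_{t-1}$, the variable $W$ is a sum of independent Bernoulli variables. At least $\lceil\beta N\rceil$ of them have a parameter in $[\beta,1-\beta]$. After centering, each of these takes two values that enclose $[-\beta,\beta]$, so it dominates $\beta\epsilon_i$ in the convex order. Applying Jensen's inequality to the other terms and to the conditional mean gives $\mathbb E(W-B_t)^+\ge\psi(B_t-\mathbb EW)$.

Finally, $B_t-W$ is at most the number of active arms with index at most $x$. That number has mean $Nf_t^1(x)$, which proves (1).

For item 2, suppose that $c(y)\le e^{-2\nu N}$ for large $N$. Taking $x=e^{-\nu N}$ in (1) gives $\psi(Nf_t^a(x))\le e^{-\nu N}$. By Cramér's theorem there is $\eta\in(0,\nu)$ such that $\psi(\eta N)>e^{-\nu N}$ for large $N$. Hence $f_t^a(e^{-\eta N})\ge f_t^a(x)\ge\eta$.

For item 3, take $x=N^{-1/2}$ and suppose $c(y)\le1$. An active arm with index below $-x$ loses more than $x$. Hence $Nf^1_t(x)\le O(\sqrt N)+c(y)/x=O(\sqrt N)$. By the central limit theorem, the right side of (1) is bounded away from zero. ∎

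## 4. Structure of the optimal policy

Fix a probability density $p$ on $\mathbb R$ that is bounded, and bounded away from zero on every compact interval. Any Gaussian density qualifies. From now on, $C$ denotes a constant that depends only on $(T,\alpha,p)$ and may change from line to line. The bonuses are arbitrary fixed numbers unless they are stated to be random.

Section 4.1 defines a measure of irregularity of a state. Section 4.2 states that it bounds the number of arms on which $\pi^*$ departs from an index rule. Proofs are in Section 4.3.

### 4.1 Buffers, scores and irregularity

Let $\varphi=\sup p$, and choose $b\ge1$ with $\int_{|x|>b}p\le\alpha/2$. "Balanced" now means $b$-balanced. Set
$$\Gamma=b+3T,\qquad H=\Gamma+T+1,\qquad \ell=\lceil\log_2N\rceil,\qquad \mathcal G=(\mathbb Z/N)^T\cap[-\Gamma-1,\Gamma+1]^T,$$
$$\rho=\tfrac12\Big(\int_{-\infty}^{-H}p\Big)^{T-1}\inf_{[-H,H]}p,\qquad \rho'=2^{T+2}\varphi(1+4T\varphi).$$

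A feasible action at time $t$ is *regular* if it activates every arm with $\xi_{n,t}>b+2T$ and no arm with $\xi_{n,t}<-b-2T$.

Arm $n$ is a *buffer of epoch $u$* if $|\xi_{n,u}|\le H$ and $\xi_{n,v}<-H$ for all $v\ne u$. Regular actions keep such an arm passive outside epoch $u$.

For any arm, let $\theta_{n,u}(s)$ be the expected gain in total reward from activating it at time $u$ in state $s$, when it is passive afterwards. The difference $\theta_{n,u}(s)-\xi_{n,u}$ lies in $[-T,T]$ and does not depend on the bonuses.

We discount the index of an arm by the curvature of its value in the future multipliers. Define
$$\kappa_{n,u}(s;\mu)=\frac1\ell\sum_{j=0}^{\ell}4^j\sum_{a}\sum_{v>u}\Big[q_{n,u}(s,a;\mu+2^{-j}e_v)+q_{n,u}(s,a;\mu-2^{-j}e_v)-2q_{n,u}(s,a;\mu)\Big].$$
Each bracket is nonnegative by convexity. The *score* of the arm is
$$J_{n,u}(s;\mu)=\frac{|I_{n,u}(s;\mu)|}{1+\kappa_{n,u}(s;\mu)} .$$

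Now fix a time $t$, a state $\mathbf s$ and the noise $\omega$. For $u\ge t$, let $\mathcal T_{n,u}$ be the set of states that arm $n$ reaches at time $u$, from $s_n$ at time $t$, under some action sequence. It has at most $2^T$ elements. Let $z_{n,u}$ be the state reached by staying passive.

The *irregularity* $\Lambda(t,\mathbf s)$ is the smallest $\Lambda\ge\ell$ such that, for all $u\ge t$:

- **(A)** every open interval $U\subset[-\Gamma-1,\Gamma+1]$ contains $\theta_{n,u}(z_{n,u})$ for at least $\rho N|U|-\Lambda$ buffers $n$ of epoch $u$;
- **(B)** for all $\mu\in\mathcal G$ and $x\ge0$, at most $\rho'Nx+\Lambda$ arms satisfy $\min_{z\in\mathcal T_{n,u}}J_{n,u}(z;\mu)\le x$.

The irregularity is a function of the noise from time $t$ on. Given that noise, it can be computed in $(Nd)^C$ operations by backward induction and sorting. We put $L(t,\mathbf s)=\|\Lambda(t,\mathbf s)\|$.

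By definition $\ell\le\Lambda\le CN$. Changing the state of one arm changes each count, and hence $\Lambda$, by at most $1$.

Along a trajectory from $(t,\mathbf s)$ with regular actions, the reachable sets shrink, and each buffer stays on its passive path until its epoch. Therefore, for $u\ge t$,
$$\Lambda(u,\mathbf S_u)\le\Lambda(t,\mathbf s),\qquad L(u,\mathbf S_u)^2\le\mathbb E\big[\Lambda(t,\mathbf s)^2\mid\mathcal F_u\big].\tag{2}$$

### 4.2 The optimal policy is almost an LP-index rule

**Theorem 5.** *There is $C_1=C_1(T,\alpha,p)$ with the following property. In a balanced RB, for every $(t,\mathbf s)$ there is $\mu\in\mathcal G$ such that each arm with*
$$J_{n,t}(s_n;\mu)>C_1L(t,\mathbf s)/N$$
*is activated by $\pi^*_t(\mathbf s)$ if and only if $I_{n,t}(s_n;\mu)>0$.*

Put $C_2=\rho'C_1+1$. The count in (B) at $u=t$ does not depend on the noise. So for every $K\ge L(t,\mathbf s)$ and $\mu\in\mathcal G$,
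$$\#\{n:J_{n,t}(s_n;\mu)\le C_1K/N\}\le C_2K.\tag{3}$$
The rule thus has at most $C_2L(t,\mathbf s)$ exceptions. By (2) and the next lemma, this is $O(\log N)$ along the optimal trajectory of a perturbed RB, with high probability.

**Lemma 6.** *Let the bonuses be i.i.d. with density $p$. The RB is balanced with probability at least $1-Te^{-\alpha^2N/2}$. Moreover, for all $x\ge0$,*
$$\mathbb P\big(\Lambda(0,\mathbf s(0))>x\big)\le CN^{T+1}e^{-x}.$$

*Sketch of proof of Theorem 5.* The optimal policy activates the buffers above a threshold, which we regard as a random price. Any single arm can trade activations with the buffers at nearly this price, so each arm responds almost optimally to the price process. We then replace this process by its mean. Two errors arise: the prices fluctuate, and an arm influences the prices it faces. The first is controlled by Lemma 4. The second is controlled by a backward induction, which shows that one arm moves the prices by $O(L/N)$.

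### 4.3 Proof of results in Section 4

In Sections 4.3.1 to 4.3.4 the RB is balanced.

#### 4.3.1 Prices

**Lemma 7.** *The action $\pi_t^*(\mathbf s)$ is regular. There is a price $\lambda_t(\mathbf s)\in[-\Gamma,\Gamma]$ such that the active buffers of epoch $t$ have $\theta_{n,t}(s_n)\ge\lambda_t(\mathbf s)$, and the passive ones have $\theta_{n,t}(s_n)\le\lambda_t(\mathbf s)$.*

*Proof.* Suppose that an arm with $\xi_{n,t}<-b-2T$ is active. By balance, some passive arm has a bonus of at least $-b$. Exchange their actions at time $t$, and keep all later actions as functions of the noise. The bonuses increase by more than $2T$, and the other rewards decrease by at most $2T$. This contradicts optimality. The other half of regularity is symmetric.

Buffers of epoch $t$ are thus passive after $t$. Exchanging an active buffer $n$ with a passive buffer $n'$ changes the value by $\theta_{n',t}(s_{n'})-\theta_{n,t}(s_n)$, which must be nonpositive. By regularity, active buffers have $\theta\ge-\Gamma$ and passive buffers have $\theta\le\Gamma$. Take for $\lambda_t(\mathbf s)$ the maximum of $-\Gamma$ and of the values $\theta$ of the passive buffers. ∎

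The *run* from $(t,\mathbf s)$ is the trajectory $(\mathbf S_u,\mathbf A_u)_{u\ge t}$ of $\pi^*$. Its price vector $\lambda\in\mathbb R^T$ has coordinates $\lambda_u=\lambda_u(\mathbf S_u)$ for $u\ge t$, and $0$ for $u<t$. We abbreviate $\Lambda=\Lambda(t,\mathbf s)$ and $L=L(t,\mathbf s)$.

For an adapted action process $\hat A$ of arm $n$, with states $\hat S$ started from $s_n$, put
$$G_n(\hat A,\lambda)=\sum_{u\ge t}\big(R_{n,u}(\hat S_u,\hat A_u)-\lambda_u\hat A_u\big).$$
We write $A_n=(A_{n,u})_{u\ge t}$ for the actions of arm $n$ in the run.

#### 4.3.2 Deviations of one arm

**Lemma 8.** *For every arm $n$ and every $(\mathcal F_u)$-adapted process $\hat A$,*
$$\mathbb E\,G_n(\hat A,\lambda)\le\mathbb E\,G_n(A_n,\lambda)+\frac CN\,\mathbb E\big[\Lambda\mathbf 1\{\hat A\ne A_n\}\big].$$

*Proof.* We build a control from the run. Arm $n$ follows $\hat A$. At each $u$ with $\hat A_u\ne A_{n,u}$, we restore the budget by switching one *partner* $n'$ with $A_{n',u}=\hat A_u$; necessarily $n'\neq n$. All other actions are those of the run, as functions of the noise.

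Among the buffers of epoch $u$ with the required action, take one that minimizes $|\theta_{n',u}(z_{n',u})-\lambda_u|$. If it exists and this distance is at most $1$, it is the partner, and we call it *close*. Otherwise the partner is any arm with the required action and $|\xi_{n',u}|\le b$. Such an arm exists by balance. These choices are $\mathcal F_u$-measurable.

A partner at time $v$ has $|\xi_{n',v}|\le H$. So a buffer of epoch $u$ is never a partner at another time. Given $\mathcal F_u$, switching a close partner therefore changes its expected total reward by exactly $-(\hat A_u-A_{n,u})\,\theta_{n',u}(z_{n',u})$. By replay, any other partner loses at most $b+T$ per switch.

Each switch thus contributes at least $-\lambda_u(\hat A_u-A_{n,u})-\varepsilon_u$. Here $\varepsilon_u$ is the above distance for a close partner, and $\varepsilon_u=b+T+\Gamma$ otherwise.

If $2\Lambda/(\rho N)\le1$, apply (A) to the open interval of that length adjacent to $\lambda_u$ on the required side. With Lemma 7, it gives a close partner and $\varepsilon_u\le2\Lambda/(\rho N)$. If $2\Lambda/(\rho N)>1$, then $\varepsilon_u\le b+T+\Gamma\le C\Lambda/N$. So $\varepsilon_u\le C\Lambda/N$ in both cases.

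The new control does not improve on $\pi^*$, which gives the inequality. ∎

#### 4.3.3 Fluctuations of the prices

**Lemma 9.** *One can write $\lambda=\gamma+h'+h''$, where $\gamma$ is deterministic, $|h'|_1\le C\Lambda/N$, and $\ell\,\mathbb E|h''|_1^2\le CL/N$.*

*Proof.* Consider the LP relaxation of the problem started at $(t,\mathbf s)$. Let $y$ be an optimal solution and $\gamma$ its multipliers, extended by $0$ before $t$. By Lemma 1, a buffer of epoch $u$ has a negative index at all other epochs, so its index at time $u$ is $\theta_{n,u}-\gamma_u$. Since $c(y)=0$, its nominal copy is in state $z_{n,u}$ at time $u$ and follows the sign of this index. Hence (A) gives
$$Y^a_u(x)\ge\rho N\min(x,1)-\Lambda .$$
As $Y_u^a(x)\ge0$, it follows that
$$(Z_u-Y_u^a(x))^+\le Z_u\mathbf 1\{\rho N\min(x,1)<Z_u+\Lambda\}.$$
By Lemma 4, the repair policy loses at most $CZ_u(Z_u+\Lambda)/N$ at time $u$. Since $\mathbb EZ_u^2\le CN$, its expected total loss is at most $C(1+L/\sqrt N)$. By Lemma 1, the same bound holds for $\pi^*$.

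Let $\eta_u=|\lambda_u-\gamma_u|$. In the run, a buffer of epoch $u$ whose value $\theta$ lies strictly between $(\gamma_u+\lambda_u)/2$ and $\lambda_u$ acts against the sign of its index. It loses at least $\eta_u/2$. If $\eta_u\ge4\Lambda/(\rho N)$, then (A) gives at least $\rho N\eta_u/4$ such buffers, and the loss at time $u$ is at least $\rho N\eta_u^2/8$.

Set $h''_u=(\lambda_u-\gamma_u)\mathbf 1\{\eta_u\ge4\Lambda/(\rho N)\}$ and $h'=\lambda-\gamma-h''$. Then $|h'|_1\le C\Lambda/N$ and $\mathbb E|h''|_1^2\le C(1+L/\sqrt N)/N$. We conclude using $\ell\le L$ and $\ell\le C\sqrt N$. ∎

#### 4.3.4 Proof of Theorem 5

Let $\mu(t,\mathbf s)$ be a point of $\mathcal G$ nearest to $\mathbb E\lambda$. We prove two statements by backward induction on $t$.

- $(\mathrm I_t)$: for every $\mathbf s$, the conclusion of Theorem 5 holds at time $t$ with $\mu=\mu(t,\mathbf s)$ and some constant $C$.
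- $(\mathrm S_t)$: if $\mathbf s$ and $\mathbf s'$ differ in at most one arm, the prices of their runs from time $t$, driven by the same noise, satisfy $\big\||\lambda-\lambda'|_1\big\|\le CL(t,\mathbf s)/N$.

There are $T$ steps, so the constants may grow at each step. For $t=T-1$, the hypothesis of Step 1 is empty.

**Step 1: the statements $(\mathrm S_u)$ for $u>t$ imply $(\mathrm I_t)$.**

Fix an arm $n$. Let $\tilde\lambda$ be the price vector of the run in which the noise $\omega_n$ of this arm is replaced by an independent copy. Then $\tilde\lambda$ has the law of $\lambda$ and is independent of $\omega_n$.

Carry out this replacement one epoch at a time. Two consecutive runs, whose noises differ only in $\omega_{n,u}$, agree up to time $u$. Their states at time $u+1$ differ in at most one arm, and they use the same noise afterwards. Each has the law of the original run. So $(\mathrm S_{u+1})$ and (2) give
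$$\mathbb E|\lambda-\tilde\lambda|_1\le CL/N.\tag{4}$$

Write $a=A_{n,t}$, $\mu=\mu(t,\mathbf s)$ and $q(a;\cdot)=q_{n,t}(s_n,a;\cdot)$. Condition on the independent copy and on the noise of all other arms. Then $\tilde\lambda$ is fixed, and $A_n$ is a non-anticipating one-arm control with first action $a$. Hence $\mathbb EG_n(A_n,\tilde\lambda)\le\mathbb Eq(a;\tilde\lambda)$. By (4),
$$\mathbb EG_n(A_n,\lambda)\le\mathbb E\,q(a;\lambda)+CL/N .$$

Let $\hat A$ play $1-a$ and then follow an optimal one-arm policy for $\mu$. It depends only on $\omega_n$, so it is independent of $\tilde\lambda$. Using (4) and $|\mu-\mathbb E\lambda|_1\le T/N$,
$$\mathbb EG_n(\hat A,\lambda)\ge q(1-a;\mu)-CL/N .$$
Lemma 8 now yields
$$q(1-a;\mu)\le\mathbb E\,q(a;\lambda)+CL/N.\tag{5}$$

It remains to compare $\mathbb Eq(a;\lambda)$ with $q(a;\mu)$. Let $g$ be a subgradient of $q(a;\cdot)$ at $\mu$, let $\kappa=\kappa_{n,t}(s_n;\mu)$, and put
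$$\Phi(h)=q(a;\mu+h)-q(a;\mu)-\langle g,h\rangle .$$
By Lemma 1, $\Phi$ is convex, nonnegative and $1$-Lipschitz for the $\ell_1$ norm. It depends only on the coordinates after $t$.

On the ball $|h|_1\le2^{-j}$, with $0\le j\le\ell$, the maximum of $\Phi$ is attained at a vertex $\pm2^{-j}e_v$. It is therefore at most $4^{-j}\ell\kappa$. This gives $\Phi(h)\le4\ell\kappa|h|_1^2$ for $2^{-\ell}\le|h|_1\le1$. Outside this range we use $\Phi(h)\le|h|_1$. Altogether,
$$\Phi(h)\le1/N+4\ell(1+\kappa)|h|_1^2\qquad\text{for all }h.\tag{6}$$

With the notation of Lemma 9,
$$\lambda-\mu=(\mathbb E\lambda-\mu)+(h'-\mathbb Eh')+(h''-\mathbb Eh'').$$
Apply the Lipschitz bound to the first two terms and (6) to the third. This gives $\mathbb E\Phi(\lambda-\mu)\le C(1+\kappa)L/N$. Also $|\langle g,\mathbb E\lambda-\mu\rangle|\le T/N$. So (5) becomes
$$q(1-a;\mu)-q(a;\mu)\le C(1+\kappa)L/N .$$
If $a$ disagrees with the sign of $I_{n,t}(s_n;\mu)$, the left side equals $|I_{n,t}(s_n;\mu)|$, and then $J_{n,t}(s_n;\mu)\le CL/N$. This is $(\mathrm I_t)$.

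**Step 2: the statements $(\mathrm I_u)$ for $u\ge t$ imply $(\mathrm S_t)$.**

Let $\mathbf s$ and $\mathbf s'$ differ only in arm $n_0$, and mark the second run with primes. Note that $\Lambda(t,\mathbf s')\le\Lambda+1\le2\Lambda$. Put
$$\Delta=|\lambda-\lambda'|_1,\qquad D=\#\{n\ne n_0:A_n\ne A'_n\}.$$
We bound each of these quantities in terms of the other.

*Bounding $D$.* Write $\mu^u=\mu(u,\mathbf S_u)$ and $\mu'^u=\mu(u,\mathbf S'_u)$. Suppose that the actions of an arm $n\ne n_0$ first differ at time $u$. The arm is then in the same state $z\in\mathcal T_{n,u}$ in both runs. By $(\mathrm I_u)$, at least one of the following holds:
$$J_{n,u}(z;\mu^u)\le\frac{CL(u,\mathbf S_u)}N,\qquad J_{n,u}(z;\mu'^u)\le\frac{CL(u,\mathbf S'_u)}N,\qquad J_{n,u}(z;\mu^u)\le|\mu^u-\mu'^u|_1 .$$
Indeed, if the first two fail, the two indices have opposite signs. The third then follows from the Lipschitz property of the index.

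Condition (B) holds simultaneously for all $\mu\in\mathcal G$ and all $x$. Therefore
$$D\le C\sum_{u\ge t}\Big(\Lambda+L(u,\mathbf S_u)+L(u,\mathbf S'_u)+N|\mu^u-\mu'^u|_1\Big).$$
By the Markov property, $|\mu^u-\mu'^u|_1\le\mathbb E[\Delta\mid\mathcal F_u]+2T/N$. Together with (2), this gives
$$\|D\|\le C\big(L+N\|\Delta\|\big).\tag{7}$$

*Bounding $\Delta$.* Let
$$W_n=\sum_{u\ge t}(\lambda_u-\lambda'_u)(A_{n,u}-A'_{n,u}).$$
Both runs meet the budgets, so $\sum_nW_n=0$. There are three kinds of terms.

- For the modified arm, $W_{n_0}\le\Delta$.
- A buffer $n\ne n_0$ of epoch $u\ge t$ is passive at the other epochs, and is in state $z_{n,u}$ at time $u$ in both runs. By Lemma 7, $W_n\le0$. Moreover, $W_n=-|\lambda_u-\lambda'_u|$ when $\theta_{n,u}(z_{n,u})$ lies strictly between the two prices. By (A) and the Cauchy–Schwarz inequality, these buffers contribute at most $-\rho N\Delta^2/T+(\Lambda+1)\Delta$ in total.
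- For any other arm, apply Lemma 8 to the first run with $\hat A=A'_n$, and to the second run with $\hat A=A_n$. Both processes are adapted to $(\mathcal F_u)$. The rewards cancel when the two inequalities are added, which leaves $\mathbb EW_n\le\frac CN\mathbb E[\Lambda\mathbf 1\{A_n\ne A_n'\}]$.

Summing over the arms, taking expectations and using Cauchy–Schwarz again,
$$\frac{\rho N}T\|\Delta\|^2\le3L\|\Delta\|+\frac CNL\|D\| .$$
By (7), the number $w=N\|\Delta\|$ satisfies $w^2\le CL(w+L)$. Hence $w\le CL$, which is $(\mathrm S_t)$. This completes the induction. ∎

#### 4.3.5 Proof of Lemma 6

The first claim follows from Hoeffding's inequality.

For the second we need an elementary fact. Let $F:\mathbb R\to\mathbb R$ be convex, with slopes in an interval of length $1$, and let $X$ have density $p$. Then
$$\mathbb E\big[F(X+h)+F(X-h)-2F(X)\big]\le\varphi h^2,\tag{8}$$
because the second difference is nonnegative and has Lebesgue integral at most $h^2$.

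By Lemma 1, a second difference of $q$ in $\mu_v$ is also a second difference in $\xi_{n,v}$. So $\mathbb E\kappa_{n,u}(z;\mu)\le4T\varphi$ for fixed $z$ and $\mu$.

Now condition on $\omega$. The sets $\mathcal T_{n,u}$ and the states $z_{n,u}$ are then fixed, since they do not depend on the bonuses. Each count in (A) or (B) is a sum $Y$ of $N$ independent indicators.

In (A), each indicator has mean at least $2\rho|U|$. Since $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, we get $\mathbb P(Y\le\rho N|U|-k)\le e^{-k}$.

In (B), neither $\kappa_{n,u}$ nor $I_{n,u}-\xi_{n,u}$ depends on $\xi_{n,u}$. Hence
$$\mathbb P\big(J_{n,u}(z;\mu)\le x\big)\le2\varphi x(1+4T\varphi),$$
and each indicator has mean at most $\rho'x/2$. Since $\mathbb Ee^{Y}\le e^{2\mathbb EY}$, we get $\mathbb P(Y\ge\rho'Nx+k)\le e^{-k}$.

Condition (B) is trivial for $x\ge1/\rho'$. Restricting $x$ and the endpoints of $U$ to $\mathbb Z/N$ changes $\Lambda$ by at most a constant, and leaves at most $CN^{T+1}$ conditions. A union bound proves the claim at levels $x\ge\ell$. Below $\ell$ the claim is trivial, because $e^{\ell}\le eN^2$. ∎

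## 5. Exponential optimality without non-degeneracy

Theorem 5 reduces the exponentially many feasible actions to a short list. Section 5.1 defines a policy that compares the listed actions by simulation, and states the main theorem. Proofs are in Section 5.2.

### 5.1 The LP-search policy

The *default action* at time $u$ activates the $B_u$ arms with the largest bonuses. It is regular when the RB is balanced.

For $K\ge1$ we define a list $\mathcal A_K(u,\mathbf z)$ of actions in state $\mathbf z$. If the RB is not balanced, the list consists of all feasible actions. Otherwise let
$$\mathcal W(\mu)=\{n:J_{n,u}(z_n;\mu)\le C_1K/N\}.$$
The list then consists of the default action and of all regular actions that, for some $\mu\in\mathcal G$ with $|\mathcal W(\mu)|\le C_2K$, follow the signs of $I_{n,u}(z_n;\mu)$ outside $\mathcal W(\mu)$. By Theorem 5 and (3),
$$L(u,\mathbf z)\le K\ \Longrightarrow\ \pi_u^*(\mathbf z)\in\mathcal A_K(u,\mathbf z).\tag{9}$$

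Let $\varepsilon_0=e^{-C_3N}$. The constant $C_3$, and then the constant $C_4$ below, are chosen large enough in terms of $(T,\alpha,p)$.

**Algorithm 2 (LP-search policy).** At time $t$ in state $\mathbf s$, run the following round for $\varepsilon=1/2,1/4,\dots$

1. Set $M=\lceil C_4N^4/\varepsilon^2\rceil$. Draw $M$ independent samples of $\Lambda(t,\mathbf s)$, and let $K$ be their maximum plus $1$.
2. For each $\mathbf a\in\mathcal A_K(t,\mathbf s)$, compute $\hat Q_t(\mathbf s,\mathbf a)$ from $\hat V_T=0$ and the recursion
$$\hat Q_u(\mathbf z,\mathbf a)=\sum_nR_{n,u}(z_n,a_n)+\frac1M\sum_{i=1}^M\hat V_{u+1}(\mathbf z^i),\qquad \hat V_u(\mathbf z)=\max_{\mathbf a\in\mathcal A_K(u,\mathbf z)}\hat Q_u(\mathbf z,\mathbf a).$$
Here the $\mathbf z^i$ are fresh independent samples of the next state.
3. If the best estimate exceeds all others by more than $2\varepsilon$, or if $\varepsilon\le\varepsilon_0$, play the action with the best estimate and stop.

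**Theorem 10 (main result).** *Fix $T$, $\alpha$ and $p$. There is $C=C(T,\alpha,p)$ such that the LP-search policy has the following properties.*

1. *For every RB of Section 2.1, with arbitrary bonuses,*
$$V_{\rm opt}-V_{\rm search}\le e^{-N}.$$
2. *Fix arbitrary state spaces, transition matrices, rewards $r$, budgets and initial state. Then draw the bonuses i.i.d. with density $p$. For every $\delta\in(0,1)$, the policy uses at most $(Nd/\delta)^C$ operations with probability at least $1-\delta$.*
3. *In the setting of item 2, all $T$ decisions are exactly optimal with probability at least $1-Ce^{-N/C}$.*

*The probabilities are over the bonuses, the transitions and the samples of the policy.*

**Corollary 11.** *In the setting of item 2, for every $\varepsilon\in(0,1)$ there is a policy $\pi$ that never uses more than $(Nd/\varepsilon)^C$ operations and satisfies*
$$\mathbb E_\xi[V_{\rm opt}-V_\pi]\le\varepsilon+e^{-N}.$$
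*In particular, for every $k$, a polynomial time policy has a gap of at most $N^{-k}$, outside a set of bonuses of probability $O(N^{-k})$.*

### 5.2 Proof of results in Section 5

#### 5.2.1 Accuracy of one round

A round *succeeds* if $\pi_t^*(\mathbf s)\in\mathcal A_K(t,\mathbf s)$ and $|\hat Q_t(\mathbf s,\mathbf a)-Q_t(\mathbf s,\mathbf a)|\le\varepsilon$ for every listed action $\mathbf a$.

**Lemma 12.** *For every RB and every state, each round succeeds with probability at least $1-\varepsilon_0^2$. Whether or not it succeeds, the action $\mathbf a$ with the best estimate satisfies $V_t(\mathbf s)-Q_t(\mathbf s,\mathbf a)\le CN$, with $C$ independent of $C_3$ and $C_4$.*

*Proof.* Let $V^K$ and $Q^K$ be the optimal values when actions are restricted to the lists. In the unbalanced case they equal $V$ and $Q$.

*Restriction error.* Suppose that the RB is balanced. All sequences of regular actions collect the same bonuses among those with $|\xi_{n,u}|>b+2T$. So their total rewards differ by at most $CN$.

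Let $\zeta=\varepsilon/(C'N^3)$, with $C'$ a large constant. Except with probability $(1-\zeta)^M$, the level $K$ found in step 1 satisfies $\mathbb P(\Lambda>K-1)\le\zeta$, where $\Lambda=\Lambda(t,\mathbf s)$. Fix such a $K$.

Since $\Lambda\le CN$, the variable $Y=(\Lambda^2-(K-1)^2)^+$ has mean at most $CN^2\zeta\le1$. Thus $L(t,\mathbf s)\le K$, and $\pi_t^*(\mathbf s)$ is listed by (9).

Now play a listed action and follow $\pi^*$ afterwards. By (2) and Markov's inequality,
$$\mathbb P\big(L(u,\mathbf S_u)>K\big)\le\mathbb P\big(\mathbb E[Y\mid\mathcal F_u]>1\big)\le CN^2\zeta .$$
By (9), this policy uses only listed actions, except with probability $CN^2\zeta$. Use default actions from the first time it would leave the lists. This shows that $0\le Q_t-Q^K_t\le CN^3\zeta\le\varepsilon/2$ on $\mathcal A_K(t,\mathbf s)$.

*Sampling error.* Each function $V_u^K$ takes its values in an interval of length $CN$. This follows from regularity in the balanced case, and from replay in the unbalanced case.

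The recursion has at most $T(2^NM)^T$ state-action nodes. By Hoeffding's inequality, the sample mean of $V^K_{u+1}$ at a given node is within $\varepsilon/(2T)$ of its expectation, except with probability $2e^{-M\varepsilon^2/(CN^2)}$. If this holds at all nodes, backward induction gives $|\hat Q_t-Q_t^K|\le\varepsilon/2$.

The total probability of failure is therefore at most
$$e^{-M\zeta}+2T(2^NM)^Te^{-M\varepsilon^2/(CN^2)} .$$
Since $\varepsilon\ge\varepsilon_0/2$, this is at most $\varepsilon_0^2$ when $C_4$ is large.

The last claim follows from regularity in the balanced case. In the unbalanced case every sample mean of $V_{u+1}$ is within $CN$ of its expectation, so $|\hat Q_t-Q_t|\le CN$ always holds. ∎

#### 5.2.2 Isolation of the optimal action

The *separation* of $(t,\mathbf s)$ is $V_t(\mathbf s)-\max_{\mathbf a\ne\pi_t^*(\mathbf s)}Q_t(\mathbf s,\mathbf a)$. The next lemma is a dynamic form of the winner gap estimate of [1]. The visited states depend on the bonuses, and we handle this dependence through the convexity of $V_{\rm opt}$.

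**Lemma 13.** *Let the bonuses be i.i.d. with density $p$, and let $\tau>0$. The probability that $\pi^*$ visits a state with separation at most $\tau$ is at most $4\varphi NT\tau$.*

*Proof.* Fix the bonuses, an arm $n$ and a time $t$. Let $E$ be the event that some feasible $\mathbf a$ with $a_n\ne A_{n,t}$ has $Q_t(\mathbf S_t,\mathbf a)\ge V_t(\mathbf S_t)-\tau$. Let $F(x)$ be the value of $V_{\rm opt}$ when $\xi_{n,t}$ is replaced by $x$. The function $F$ is convex, with slopes in $[0,1]$.

Increase $\xi_{n,t}$ by $2\tau$. Use the original $\pi^*$, except that $\mathbf a$ is played at time $t$ on $E\cap\{A_{n,t}=0\}$. This shows that
$$F(\xi_{n,t}+2\tau)\ge F(\xi_{n,t})+2\tau\,\mathbb P(A_{n,t}=1)+\tau\,\mathbb P(E,\,A_{n,t}=0).$$
In the same way,
$$F(\xi_{n,t}-2\tau)\ge F(\xi_{n,t})-2\tau\,\mathbb P(A_{n,t}=1)+\tau\,\mathbb P(E,\,A_{n,t}=1).$$
Add these inequalities and average over the bonuses. By (8), $\tau\,\mathbb P(E)\le4\varphi\tau^2$. A union bound over $n$ and $t$ concludes the proof. ∎

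#### 5.2.3 Proof of Theorem 10

*Item 1.* An epoch has at most $1+\log_2(1/\varepsilon_0)\le1/\varepsilon_0$ rounds. By Lemma 12, they all succeed with probability at least $1-\varepsilon_0$.

Suppose that they do. If the algorithm stops because one estimate leads by more than $2\varepsilon$, it plays $\pi_t^*(\mathbf s)$. Otherwise it plays an action whose value is within $2\varepsilon_0$ of $V_t(\mathbf s)$. If some round fails, the action loses at most $CN$. Along the trajectory of the policy we therefore have
$$V_{\rm opt}-V_{\rm search}=\sum_t\mathbb E\big[V_t(\mathbf S_t)-Q_t(\mathbf S_t,\mathbf A_t)\big]\le T(2+CN)\varepsilon_0 .$$
This is at most $e^{-N}$ when $C_3$ is large.

*Items 2 and 3.* In a balanced RB, a list is built from at most $1+|\mathcal G|\,2^{\min(C_2K,N)}$ candidates. A round thus costs at most
$$(Nd/\varepsilon)^Ce^{C\min(K,N)}\tag{10}$$
operations. In every RB, balanced or not, the whole policy costs at most $d^Ce^{CN}$ operations.

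Let $\delta_0=C_5e^{-N/C_5}$, with $C_5$ a large constant. For $\delta<\delta_0$, the last bound already proves item 2.

Let $\delta\ge\delta_0$, and set $\tau=\delta/(16(1+\varphi)NT)$. We choose $C_5$ so that $Te^{-\alpha^2N/2}\le\delta/4$, $T\varepsilon_0\le\delta/4$ and $\varepsilon_0\le\tau/4$.

Run the decision rule of Algorithm 2 at the states $\mathbf S_t^*$ visited by $\pi^*$. Each of the following events has probability at most $\delta/4$.

- The RB is not balanced (Lemma 6).
- Some state $\mathbf S^*_t$ has separation at most $\tau$ (Lemma 13).
- Some round fails (Lemma 12).
- The RB is balanced, and some round with $\varepsilon\ge\tau/8$ has $K>C\log(N/\delta)$.

To justify the last one, note that these rounds draw at most $(N/\delta)^C$ samples in step 1. Given the bonuses, each sample has the law of $\Lambda(t,\mathbf S_t^*)$. In a balanced RB this variable is at most $\Lambda(0,\mathbf s(0))$, by (2). Lemma 6 and a union bound then apply.

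Outside these four events, each decision stops no later than the first round with $\varepsilon\le\tau/4$, and it returns $\pi^*_t(\mathbf S_t^*)$. By induction on $t$, the LP-search policy, driven by the same noise and samples, follows the optimal trajectory. All its rounds have $\varepsilon\ge\tau/8$ and $K\le C\log(N/\delta)$. By (10), it uses at most $(Nd/\delta)^C$ operations. This proves item 2, and the choice $\delta=\delta_0$ proves item 3. ∎

#### 5.2.4 Proof of Corollary 11

Take $\delta=\varepsilon/(NT)$. Run the LP-search policy until it has used $(Nd/\delta)^C$ operations, and play default actions afterwards. Default actions maximize the collected bonuses, so an interruption loses at most $NT$. It occurs with probability at most $\delta$, which gives the first claim. The second follows from Markov's inequality with $\varepsilon=N^{-2k}$. ∎

## 6. Conclusion and future direction

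Exponentially fast asymptotic optimality does not require identical arms. With respect to the LP bound, it holds under non-degeneracy, and for noisy arms only then. With respect to the true optimum, it holds without non-degeneracy, for a policy that runs in smoothed polynomial time.

The second result has three limits.

- The exponent $C$ depends on $T$, $\alpha$ and $p$. The value given by our proof is very large, because buffers are rare, so we do not propose Algorithm 2 as a practical method.
- The policy with gap $e^{-N}$ runs in polynomial time with high probability, not in the worst case. Under a worst-case polynomial time limit, we obtain every polynomial rate.
- The perturbation has full support and is independent across epochs.

It remains open whether the exponent can be made independent of $p$, and whether the result extends to time-homogeneous perturbations or to several budget constraints.
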